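\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Tensor Products and Lossless Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuing Qiu's study of the tensor product in hyperdimensional computing, we ask how many tuples of random Rademacher codes can be superposed before their sum stops determining them. For order $n$ and code dimension $d$ the answer is $\Theta(d^{n-1}\log d)$, a logarithmic factor beyond the parameter count for real tensor decompositions. For $n=2$ we find the sharp threshold. The product $UV^T$ of two random $d\times k$ sign matrices determines both factors, up to a common signed permutation of columns, until $k$ reaches $(\frac14+o(1))\,d\log_2 d$.
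\end{abstract}

\section{Intro}
This note takes up the analysis of binding and superposition by Qiu \cite{qiu}. There the tensor product is shown to be the most general binding that respects superposition, and its capacity is measured by how well a linear detector ranks one stored tuple above spurious ones. Generality suggests another question. Whatever the tensor product forgets is forgotten by every bound representation, so how many tuples can it hold before it forgets anything? We find the order of this number for every $n$, and its leading constant for $n=2$. The decoder is given no codebook.

With real components, generic uniqueness is limited by the parameter count $k\le d^n/(nd-n+1)$ (see \cite{bco}), and for matrices it already fails at $k=2$. For matrices with sign components, Kueng and Tropp \cite{kt} prove uniqueness, with unknown weights and an efficient algorithm, under a condition that requires $k=O(\sqrt d)$. Luh \cite{luh} verifies that condition for random vectors up to its limit. Barbier et al.\ \cite{bcko} predict a phase in which a random sign matrix can be recovered from its noisy Gram matrix, with $k$ proportional to $d$. Our logarithm has the same origin as the one in coin weighing \cite{er}, where one of the two factors is known.

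\section{Lossless Superposition}
We fix $n\ge2$ and let $d\to\infty$. Logarithms are in base 2, $H$ is entropy, and ``whp'' means with probability $1-o(1)$. Unless stated otherwise, the constants $c$, $C$ and $O(\cdot)$ depend only on $n$. A \emph{sign tensor} is a tensor product of vectors with entries $\pm1$.

\begin{definition}[Lossless Superposition]
Let $v_{ij}\in\{\pm1\}^d$ be independent and uniform. The superposition
\[ W=\sum_{i=1}^k v_{i1}\otimes\cdots\otimes v_{in} \]
is \textbf{lossless} if no other multiset of $k$ sign tensors has sum $W$.
\end{definition}

\begin{theorem}[Lossless Capacity]\label{main}
There is $c_n>0$ such that the following hold for every fixed $\epsilon>0$.
\begin{enumerate}
\item If $k\ge(\frac{n-1}{2n}+\epsilon)\,d^{n-1}\log d$, then whp $W$ is not lossless.
\item If $k\le c_n\,d^{n-1}\log d$, then whp $W$ is lossless.
\item If $n=2$ and $k\le(\frac14-\epsilon)\,d\log d$, then whp $W$ is lossless.
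\end{enumerate}
\end{theorem}

A partial sum of a lossless superposition is lossless, so each part need only be proved for the extreme value of $k$.

\begin{proof}[Proof of part 1]
Since $\E\|W\|^2=kd^n$, whp $W$ lies in the ball of squared radius $kd^n\log d$. This ball has at most $(Ck\log d)^{d^n/2}$ integer points, each of which is the sum of at most one lossless multiset. A multiset has probability at most $k!\,2^{-k(nd-n+1)}$. The product of the two bounds is $2^{-(n\epsilon-o(1))d^n\log d}$.
\end{proof}

\section{Superposition and Signed Permutations}
A slice of $W$ along the first mode has the form $Zu$, where $u\in\{\pm1\}^k$ and the columns of $Z$ are sign tensors of order $n-1$. A competing decomposition must write every slice as $Z'u'$. We show that if this is possible for many $u$, then $u'$ is often a fixed signed permutation of $u$.

\subsection{Rigidity of the Cube}
We use three known results over $\F_2$.
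\begin{enumerate}
\item[(A)] \emph{Polynomial Freiman--Ruzsa} \cite{ggmt}. For independent $X,Y$ put $d[X;Y]=H(X\oplus Y)-\frac12H(X)-\frac12H(Y)$. For every $X$ in $\F_2^m$, the uniform variable $U_G$ on some subspace $G$ has $d[X;U_G]\le 6\,d[X;X]$.
\item[(B)] \emph{Slice rank and analytic rank} \cite{akz,cm,lampert}. If a bilinear map $\Phi$ vanishes on a $2^{-r}$ fraction of its inputs, then $t\cdot\Phi(p,q)$ vanishes on a product of three subspaces of codimension $O(r+1)$.
\item[(C)] \emph{The splitting theorem} \cite[Corollary 10]{lp}. A minimal dependent multiset of nonzero product 3-tensors, whose factors span dimensions $d_1,d_2,d_3$, has at least $d_1+d_2+d_3-1$ elements.
\end{enumerate}

\begin{lemma}[Rigidity]\label{rigid}
There is an absolute constant $C_0$ with the following property. Let $r\ge1$, and let $\Gamma\subset\{0,1\}^k\times\{0,1\}^k$ be the graph of an injective partial map, with $|\Gamma|\ge2^{k-r}$. Suppose that
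\[ H(y+\tilde y\mid x+\tilde x)\le1,\qquad H(y-\tilde y\mid x-\tilde x)\le1 \]
in integer arithmetic, whenever $(x,y),(\tilde x,\tilde y)$ are independent and uniform on a subset of $\Gamma$ of size at least $2^{k-C_0r}$. Then one symmetry of the cube sends $x$ to $y$ for $2^{k-O(r)}$ pairs in $\Gamma$.
\end{lemma}
\begin{proof}
Sample from a subset of size $2^{k-s}$, where $s\le C_0r$. Each coordinate of $x\pm\tilde x$ has entropy at most $3/2$, so $I(x+\tilde x;x-\tilde x)\le k+2s$. In general $H(Q)\le I(S;S')+H(Q|S)+H(Q|S')$. Hence any $Q$ that is both a function of $(x+\tilde x,y+\tilde y)$ and a function of $(x-\tilde x,y-\tilde y)$ satisfies
\begin{equation}\label{common} H(Q)\le k+2s+2. \end{equation}

First sample from all of $\Gamma$ and take $Q=(x\oplus\tilde x,y\oplus\tilde y)$. Then $X=(x,y)$ has $d[X;X]=O(r)$. The subspace from (A) has $\dim G\le k+O(r)$ and $H(X\bmod G)=O(r)$, so one of its cosets contains $2^{k-O(r)}$ points of $\Gamma$. These have distinct $x$, so the coset is covered by $2^{O(r)}$ graphs of affine maps. Thus $y=Bx\oplus b$ on a set $\Gamma'\subset\Gamma$ of size at least $2^{k-C_0r}$, which defines $C_0$. Injectivity gives $\operatorname{rank}B\ge k-O(r)$.

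Now sample from $\Gamma'$. Put $p=x\oplus\tilde x$ and $\Phi(p,q)=(Bp\odot Bq)\oplus B(p\odot q)$, where $\odot$ is the Hadamard product. With bars for complements, we also have
\[ \Phi(p,x)=(\overline{Bp}\odot Bx)\oplus B(\bar p\odot x). \]
The differences reveal $x$ on the support of $p$ and $y$ on the support of $Bp$. The sums reveal them off these supports. So \eqref{common} applies to $Q=(p,\Phi(p,x))$. Every value of $p$ has probability at most $1/|\Gamma'|$, and therefore $H(\Phi(p,x)|p)=O(r)$. Since $H(x|p)\ge2H(x)-k\ge k-O(r)$, the expected rank of $\Phi(p,\cdot)$ is $O(r)$. Hence $2^{k-O(r)}$ values of $p$ give rank $O(r)$, and (B) yields
\[ \sum_j(Bp)_j(Bq)_j\,t_j=\sum_i p_i\,q_i\,(B^Tt)_i \]
on a product $K_1\times K_2\times K_3$ of subspaces of codimension $O(r)$.

On each side and in each factor, the $k$ linear forms span dimension $k-O(r)$. Discard the $O(r)$ zero terms, and partition the remaining terms of both sides into minimal zero-sum blocks. Summing (C) over the blocks shows that there are at least $k-O(r)$ of them. All but $O(r)$ blocks therefore consist of two equal terms. By the rank bounds, only $O(r)$ of these take both terms from one side. We get a matching of $k-O(r)$ indices with $(Bp)_j=p_i$ on $K_1$. Extend it to a permutation $\pi$. On $\Gamma'$ the vector $y\oplus\pi x$ takes $2^{O(r)}$ values, and the most frequent one gives the symmetry.
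\end{proof}

\subsection{Competing Decompositions}
A \emph{relation} of a matrix $Z$ is a nonzero $\xi\in\{-2,\dots,2\}^k$ with $Z\xi=0$. The \emph{weight} of a vector is its number of nonzero entries.

\begin{corollary}\label{perm}
Let $Z,Z'$ each have $k$ nonzero columns, and let $A\subset\{\pm1\}^k$ have density $2^{-r}$. Suppose each $u\in A$ has a partner $u'\in\{\pm1\}^k$ within Hamming distance $s$ with $Zu=Z'u'$, and $Z$ has no relation of weight at most $4s+4$.
\begin{enumerate}
\item Some signed permutation $\sigma$ has $u'=\sigma u$ for $2^{k-O(r+1)}$ elements of $A$.
\item If $r<1/10$, then $Z'$ is a signed column permutation of $Z$.
\end{enumerate}
\end{corollary}
\begin{proof}
The absence of relations makes $u\mapsto u'$ injective and makes $u\pm\tilde u$ a function of $u'\pm\tilde u'$. Lemma \ref{rigid} gives the first claim.

If $r<1/10$, the partners have density above $0.9$, so they include more than $0.4\cdot2^k$ pairs with $u'-\tilde u'=2e_j$. For each pair, $\xi=(u-\tilde u)/2$ has weight at most $2s+1$ and $Z\xi=z'_j$. So $\xi$ is the same for all these pairs. As $u$ agrees with $\xi$ on its support, $\xi$ has weight one, and $z'_j=\pm z_i$ for some $i$. Finally, if $z'_j=\pm z'_l$ with $j\ne l$, the cube has $2^{k-2}$ disjoint pairs at distance two with equal images under $Z'$. One of them consists of partners, which produces a forbidden relation.
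\end{proof}

\section{Collisions and Periods}
Corollary \ref{perm} produces a difference $\Delta=Z-Z'\sigma$ that annihilates many sign vectors. Here we show that such differences have short descriptions. For an integer matrix with columns $\Delta_i$ and independent uniform sign vectors $u,\tilde u$, define
\[ \kappa(\Delta)=P(\Delta u=\Delta\tilde u)=\int\prod_i\cos^2(\pi\theta\cdot\Delta_i)\,d\theta, \]
where the integral is over the unit torus. Appending a column cannot increase $\kappa$, and $P(\Delta u=0)^2\le\kappa(\Delta)$. Throughout this section, $h$ is large and $r\ge1$.

\subsection{Collisions and Rank}
We start with a form of Hal\'asz's inequality \cite{halasz,fjz}.

\begin{lemma}\label{hal}
If $\Delta$ has $q$ disjoint sets of $m$ linearly independent columns, then $\kappa(\Delta)\le(3q)^{-m/2}$. Consequently, if $\kappa(\Delta)\ge2^{-r}$, then $\operatorname{rank}\Delta\le2r$, and deleting at most $4rh^{0.05}$ columns leaves rank at most $40r/\log h$.
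\end{lemma}
\begin{proof}
For linearly independent integer vectors, the phases $\theta\cdot\Delta_i$ are independent and uniform modulo 1. H\"older's inequality gives $\kappa\le\big(\binom{2q}{q}4^{-q}\big)^m\le(3q)^{-m/2}$. The case $q=1$ bounds the rank. Next, greedily delete independent sets of size $\lfloor40r/\log h\rfloor+1$. This stops in fewer than $\lceil h^{0.05}\rceil$ steps.
\end{proof}

\subsection{Periods and Entropy}
Call an integer vector $w$ a \emph{period} of $\Delta$ if appending it keeps at least $99\%$ of $\kappa(\Delta)$. If $\kappa(\Delta)\ge2^{-r}$, all but $O(r)$ columns are periods of the columns before them. The next lemma is in the spirit of the anticoncentration results of \cite{ry}.

\begin{lemma}[Periods]\label{period}
Let $\Delta$ have columns in $\Z^h\otimes\Z^M$ and $\kappa(\Delta)\ge2^{-r}$. There are subspaces $Y_1,\dots,Y_h\subset\R^M$ with $\sum_b\dim Y_b\le10r/\log h$ such that
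\[ \sum_bH(w_b\bmod Y_b\mid w_{<b})\le h^{0.8} \]
for every random period $w$ whose slices $w_1,\dots,w_h$ take at most four values each.
\end{lemma}
\begin{proof}
Give $\theta=(\theta_1,\dots,\theta_h)$ the density $\kappa^{-1}\prod_i\cos^2(\pi\theta\cdot\Delta_i)$. Its relative entropy from the uniform law is at most $r$. Call $a\in\Z^M$ \emph{predictable at $b$} if, with probability at least $1/2$, the phase $\theta_b\cdot a$ is within $h^{-1/4}$ modulo 1 of some function of $\theta_{>b}$. Let $Y_b$ be the span of these vectors. Given $\theta_{>b}$, the phase of a nonzero predictable vector has expected relative entropy at least $\frac12\log(h^{1/4}/2)-1\ge\frac1{10}\log h$. Relative entropy from a product law is superadditive, so the chain rule bounds $\sum_b\dim Y_b$ as claimed.

Take $w$ independent of $\theta$, and consider the martingale $M_b=\E[e^{2\pi i\theta\cdot w}\mid\theta,w_{\le b}]$. Its increments satisfy $\sum_b\E|M_b-M_{b-1}|^2\le1$. For every prefix $w_{\le b}$, the period property gives $\E_\theta\operatorname{Re}M_b\ge0.98$, so $|M_b|\ge1/2$ with probability at least $0.96$.

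Say that a prefix $w_{<b}$ \emph{branches} if two values of $w_b$, each of conditional probability at least $h^{-1/4}$, differ by some $a\notin Y_b$. The two resulting values of $M_b$ are at distance $|e^{2\pi i\theta_b\cdot a}g-g'|$, where $g,g'$ are functions of $\theta_{>b}$. Since $a$ is not predictable, this distance is at least $2h^{-1/4}$ with probability at least $0.42$. The increment after a branching prefix thus has mean square at least $h^{-3/4}/2$, so $w$ has at most $2h^{3/4}$ branching prefixes on average. Each contributes at most two bits. After any other prefix, one class modulo $Y_b$ has probability at least $1-3h^{-1/4}$. The total is $O(h^{3/4}\log h)$.
\end{proof}

\begin{lemma}[Counting Differences]\label{count}
Let $k\le h^{1.01}$ and $0<\delta\le1$. The number of $h\times k$ matrices with entries in $\{0,\pm2\}$, row weights at most $\delta k$, and $\kappa\ge2^{-r}$ is at most $2^{C(h+\sqrt\delta\,k/\log h)r}$.
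\end{lemma}
\begin{proof}
Suppose $r<kh^{-0.1}$, and apply Lemma \ref{hal}. The column span, the deleted positions, and the span of the remaining columns take $O(hr)$ bits to specify. A deleted column is then determined by $2r$ entries, for a total of $O(r^2h^{0.05})=O(hr)$ bits. The remaining columns are determined by at most $40r/\log h$ rows, each costing $O(\sqrt\delta k)$ bits.

Suppose $r\ge kh^{-0.1}$, and let $\Delta$ be uniform among these matrices. Its columns are exchangeable. Let $p_i$ be the probability that $\Delta_i$ is not a period of $\Delta_{<i}$, so that $\sum p_i=O(r)$. For $i\le\lceil k/2\rceil$ and given $\Delta_{<i}$, each entry of $\Delta_i$ is nonzero with probability at most $2\delta$. Apply Lemma \ref{period} to $\Delta_{<i}$ with $M=1$. Revealing the entries with $Y_b=\R$, and then whether $\Delta_i$ is a period, gives
\[ H(\Delta_i|\Delta_{<i})\le C\sqrt\delta\,r/\log h+1+h^{0.8}+2hp_i. \]
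The left side is nonincreasing in $i$. So $H(\Delta)$ is at most twice the sum of these bounds, and $kh^{0.8}\le hr$ finishes the proof.
\end{proof}

\section{Capacity of Tensor Representations}
We restrict modes $2,\dots,n$ to a small box with sides $h_2=h$ and $h_{j+1}=\lfloor h_j/5\rfloor$. Let $N=\prod h_j$ and $M=N/h$, and let $2^D$ be the number of sign tensors on the box, so $D=O(h)$. Each has the form $z=a\otimes y$, where $a\in\{\pm1\}^h$ and $y$ is one of at most $2^{h/4}$ sign tensors in $\R^M$. For $n=2$ we have $M=1$ and $y=\pm1$.

We will show that a competitor which explains a $2^{-r}$ fraction of all possible slices costs $O(hr)$ bits to describe. It saves $dr$ bits in describing the $d$ actual slices, which is impossible when $h/d$ is small.

\subsection{Sign Tensors and Subspaces}
Recall that a subspace of dimension $j$ contains at most $2^j$ sign vectors.

\begin{lemma}\label{sub}
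There is $\epsilon_0>0$ such that for every subspace $E\subset\R^N$ of dimension $m\le\epsilon_0N$, all but a $2^{-ch}$ fraction of sign tensors $z$ have the following properties: $z\notin E$, and at most $2^{Cmh/N}$ pairs $\pm z'$ of sign tensors satisfy $z\in E+\R z'$.
\end{lemma}
In particular, for such $z$ at most $2^{Cmh/N}$ sign tensors $z'$ have $z-z'\in E$.
\begin{proof}
We induct on the number of modes. With no modes, or with $m=0$, the claim is trivial. Write $E_Y=E\cap(\R^h\otimes Y)$. Let $t_1=h/8$ and $t_2=Km/M$ for a large constant $K$, and let $Y_j$ maximize $\dim E_Y-t_j\dim Y$. Then $\dim Y_1\le8m/h$ and $\dim Y_2\le M/K$. Take $\epsilon_0$ small, so that in particular $t_2\le h/2$. By induction, all but an exponentially small fraction of $y$ lie outside $Y_1+Y_2$ and have at most $2^{Cm/M}$ pairs $\pm y'$ with $y\in Y_1+\R y'$. Fix such a $y$, and suppose $z=a\otimes y\in E+\R(a'\otimes y')$.

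If $y\notin Y_1+\R y'$, choose a functional $\phi$ that kills $Y_1$ and $y'$ and has $\phi(y)=1$. Then $a\in(\mathrm{id}\otimes\phi)E_{Y_1+\R y+\R y'}$, and by maximality this space has dimension at most $h/4$. Taking a union over $y'$, this case occurs for at most a $2^{-h/2}$ fraction of $a$.

Otherwise $y'\notin Y_2$, and by maximality $\{a'\in\R^h:a'\otimes y'\in E\}$ has dimension at most $t_2$. The same holds for $y$, so $z\notin E$ for all but a $2^{-h/2}$ fraction of $a$. For these $a$ we have $a'\otimes y'\in E+\R z$, which leaves at most $2^{t_2}$ pairs $\pm a'$ for each $\pm y'$.
\end{proof}

We decrease $\epsilon_0<1$ so that the lemma holds in both $\R^N$ and $\R^M$. For the rest of this section, $k=\lfloor\epsilon_0N\log h/24\rfloor$.

\begin{lemma}\label{diss}
Whp, $k$ independent uniform sign tensors $z_i=a_i\otimes y_i$ have no relation.
\end{lemma}
\begin{proof}
Let $m_0=\lceil\epsilon_0M\rceil$. Whp, for all $m\le m_0$, any $2m-1$ of the $y_i$ have rank at least $m$. Indeed, a failure has $m\ge2$ and puts $m$ of them in the span of $m-1$ others, which has probability at most $k^{2m}2^{-chm}$ by Lemma \ref{sub}. Fix such $y_i$.

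For $\xi$ of weight $s$, the $h$ slices of $Z\xi$ are independent. If $s\le\sqrt h$, they all vanish with probability at most $2^{-h}$. Otherwise let $m=\min(m_0,\lfloor s/\sqrt h\rfloor)$. The support of $\xi$ contains at least $\sqrt h-2$ disjoint independent $m$-sets of the $y_i$, so Lemma \ref{hal} gives $P(Z\xi=0)\le h^{-hm/8}$. To conclude, count the vectors $\xi$ by $5^k$ when $s>\sqrt h$ and $m=m_0$, and by $(4k)^s$ otherwise.
\end{proof}

\subsection{The Cost of a Competitor}
\begin{lemma}\label{cost}
Let $Z,Z'$ be random lists of $k$ sign tensors on the box, with exchangeable pairs $(z_i,z'_i)$. Suppose that every value of $Z$ has probability at most $k2^{-kD}$, that $H(Z')\ge kD-3k\log k$, and that always $\kappa(Z-Z')\ge2^{-r}$, where $r\ge1$. Then
\[ H(Z,Z')\le kD+Chr. \]
\end{lemma}
\begin{proof}
\emph{Suppose $r<kh^{-0.1}$.} Apply Lemma \ref{hal} to $Z-Z'$. Record the column span, the deleted positions, and the span of the other columns. There are $2^{O(hr)}$ possible records. Call $z_i$ exceptional if it fails Lemma \ref{sub} for one of the two spans. By a union bound, there are $j$ or more exceptional columns with probability at most $2^{O(hr)}(2k2^{-ch})^j$, so their expected number is $O(r)$. Given $Z$ and the record, the entropy of $Z'$ is at most
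\[ O(r)D+4rh^{0.05}\cdot\frac{Crh}N+k\cdot\frac{Crh}{N\log h}=O(hr). \]

\emph{Suppose $r\ge kh^{-0.1}$.} Condition on $\mathcal F_i=(Z_{<i},Z'_{<i})$, and take the spaces $Y_b$ of Lemma \ref{period} for $Z_{<i}-Z'_{<i}$. We claim that, after excluding a $2^{-ch}$ fraction of sign tensors, at most $2^{D+Chr/k}$ pairs $(z,z')$ have $z-z'$ a period.

Put $m=10r/\log h$, so that $m/M\le10hr/k$. The claim is trivial if $m>\epsilon_0N/4$. Otherwise let $Y(t)$ be the span of the vectors that lie in more than $t$ of the $Y_b$. Double counting a basis of such vectors gives $\dim Y(t)\le m/t$. Put $t=m/(\epsilon_0M)$, and exclude the tensors $a\otimes y$ for which $y$ fails Lemma \ref{sub} for $Y(t)$ or $Y(h/4)$.

Choose a representative of each of the $2^{D-h}$ pairs $\pm y$, and fix $y,y'$ that are not excluded. Apply Lemma \ref{period} to a uniform pair $(a,a')$ for which $a\otimes y-a'\otimes y'$ is a period. It shows that there are at most $2^{h^{0.8}}\prod_b n_b$ such pairs, where $n_b$ is the largest number of values $(a_b,a'_b)$ giving the same class $a_by-a'_by'\bmod Y_b$. For all but $2t$ indices, neither $y$ nor $y'$ lies in $Y_b$. For those indices $n_b\le2$, and $n_b=1$ unless one of $y\pm y'$ lies in $Y_b$. So $\prod n_b\le4^{2t}2^h$ always, and $\prod n_b\le4^{2t}2^{h/2}$ unless one of $y\pm y'$ lies in $Y(h/4)$. The total number of pairs is at most
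\[ 2^{D-h}\,2^{h^{0.8}}4^{2t}\big(2^{Cm/M}2^h+2^{h/4}2^{h/2}\big)\le2^{D+Chr/k}, \]
which proves the claim.

Let $p_i$ be the probability that $z_i-z'_i$ is not a period, so $\sum p_i=O(r)$. Put
\[ R_i=H(z_i,z'_i|\mathcal F_i)-D,\qquad \delta_i=2D-H(z_i|\mathcal F_i)-H(z'_i|\mathcal F_i). \]
The probability that $z_i$ or $z'_i$ is excluded is at most $(\delta_i+2)/(ch)$. The claim therefore gives
\[ R_i\le C(hr/k+hp_i+\delta_i). \]
Let $S_i=3k\log k+\sum_{j<i}R_j$. By exchangeability, $H(Z)\le H(\mathcal F_i)+(k-i+1)H(z_i|\mathcal F_i)$, and likewise for $Z'$. For $i\le\lceil k/2\rceil$ this gives $\delta_i\le4S_i/k$, and so
\[ S_{i+1}\le(1+C/k)S_i+C(hr/k+hp_i). \]
Since $S_1\le hr$, iterating gives $\sum_{i\le\lceil k/2\rceil}R_i\le Chr$. The $R_i$ are nonincreasing, so their full sum is at most $2Chr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Let $h=\lfloor\eta d\rfloor$ for a small constant $\eta$, so that $k\ge c_nd^{n-1}\log d$. Cover $[d]^{n-1}$ by a bounded number of boxes. Let $X$ be the stored multiset and $U$ the matrix with columns $v_{i1}$. Order cyclically the multisets with each given sum, and let $X'$ be the successor of $X$. The map $X\mapsto X'$ is injective, and $X'=X$ only if $W$ is lossless. On each box, let $Z,Z'$ list the restricted factors of $X,X'$ in modes $2,\dots,n$.

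Whp, $Z$ has no relation on any box, and the columns of $U$ are distinct up to sign. If moreover $Z'$ is a signed permutation of $Z$ on every box, then $X'=X$. Indeed, the absence of relations forces the first factors to match too, and these make the matching the same on all boxes.

Suppose then that the theorem fails along a subsequence. The set $A=\{u:Zu\in Z'\{\pm1\}^k\}$ contains every row of $U$. By Corollary \ref{perm} with $s=k$ and dyadic pigeonholing, there are a box and a number $r\ge1/10$ such that, with probability at least $1/k$, $Z$ has no relation and $A$ has density in $(2^{-2r},2^{-r}]$. Condition on this event. By the same corollary, a signed permutation of $Z'$ makes $\kappa(Z-Z')\ge2^{-O(r)}$. Then apply one uniformly random signed permutation to the columns of $U$, $Z$ and $Z'$ together.

The law of $(U,Z)$ is at most $k$ times the uniform law. Injectivity of $X\mapsto X'$ shows that each value of $Z'$ has probability at most $k\,(k!)^2\,2^k\,2^{-kD}$. So Lemma \ref{cost} applies, and
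\[ dk+kD-\log k\le H(U,Z)\le H(Z,Z')+H(U|Z,Z')\le kD+Chr+d(k-r). \]
Thus $(d-Ch)r\le\log k$, which is false for small $\eta$.
\end{proof}

\section{Capacity of Second Order Representations}
Now $W=UV^T$. We first show that below the threshold $W$ leaves only a vanishing fraction of the entropy of $(U,V)$ undetermined. We then show that it determines them exactly.

\subsection{The Entropy of a New Row}
Put $L=\frac12\log d$. For uniform sign matrices $U$ and $V$ of sizes $s\times k$ and $t\times k$, let $x$ be the pair of their last columns and $v$ the last column of $V$. Let $y=Vu$ be a new row of $W$. Define
\[ F(s,t,k)=H(U,V|W),\qquad g(s,t,k)=H(y|W),\qquad j(s,t,k)=I(x,u_k;y|W). \]
The chain rule gives
\begin{equation}\label{chain}
F(s+1,t,k)-F(s,t,k)=k-g(s,t,k),\qquad j(s,t,k)=g(s,t,k)-g(s,t,k-1).
\end{equation}

We need the asymmetric Balog--Szemer\'edi--Gowers theorem \cite[Theorem 2.35]{tv}. Let $T,B$ be finite subsets of an abelian group with $|T|\le Q|B|$, where $Q\ge10$. Suppose $z+b=z'+b'$ has at least $2\beta|T||B|^2$ solutions with $z,z'\in T$ and $b,b'\in B$. For each $\gamma>0$, with $K=C_\gamma\beta^{-C_\gamma}Q^\gamma$, there are sets $G,S$ such that
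\[ |G+G+G|\le K^2|G|,\quad |G|\ge|B|/K,\quad |S|\le K|T|/|G|,\quad |T\cap(S+G)|\ge|T|/K. \]

\begin{lemma}[A New Row]\label{row}
Fix $\epsilon,J>0$, and let $d$ be large. If $\epsilon d\le t\le d$, $k\le tL/2$ and $j(s,t,k)\le J$, then
\[ 2g(s,t,k)\ge2k+L\,H(v|W)-O(\epsilon dL). \]
\end{lemma}
\begin{proof}
\emph{Likely columns are shifts of the law of $y$.} Let $\mu$ be the law of $y$ given $W$, and $\mu'$ its law given $(W,x,u_k)$. Flipping $u_k$ replaces $y$ by $y'=y-2u_kv$ and preserves the number $\mu'(y)$. Since $\E\log(\mu'(y)/\mu(y))\le J$, there is $K_0=K_0(\epsilon,J)$ such that, with probability at least $1-\epsilon$, both $\mu(y)$ and $\mu(y')$ are within a factor $K_0$ of $\mu'(y)$. Call such $y$ regular.

Let $\phi_\lambda$ be $\sqrt\mu$ restricted to $\{\mu\ge2^{-\lambda}\}$, let $\tau_b$ be translation by $b$, and put
\[ P_\lambda=\{w\in\{\pm1\}^t:\langle\phi_\lambda,\tau_{2w}\phi_\lambda\rangle\ge\epsilon/K_0\}. \]
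Given $(W,x,u_k)$, let $\lambda_0\le\infty$ be least such that the regular $y$ with $\mu(y)\ge2^{-\lambda_0}$ have $\mu'$-mass at least $\epsilon$, taking $\lambda_0=\infty$ if there is no such value. When $\lambda_0$ is finite, these $y$ show that $v\in P_{\lambda_0+2\log K_0}$. So the random integer $\lambda=\lceil-\log\mu(y)+2\log K_0\rceil$ has $v\in P_\lambda$ with probability at least $1-2\epsilon$. Its mean is $g+o(d)$ and its entropy is $O(\log d)$. Hence
\begin{equation}\label{list} H(v|W)\le\E\log^+|P_\lambda|+3\epsilon d. \end{equation}

The vector $u+2\tilde u$ is uniform on $4^k$ points. Each is within Hamming distance $k/L$ of only $2^{o(dL)}$ others. By the Littlewood--Offord inequality, two points farther apart have the same image under $V$ with probability at most $2^{-2k+o(dL)}$. So $V(u+2\tilde u)$ has expected collision probability at most $2^{-2k+o(dL)}$. Call $V$ good if this collision probability is at most $2^{-2k+2\epsilon dL}$. By Markov's inequality, whp $P(V\text{ not good}\mid W)\le2^{-\epsilon dL}$. For such $W$, and every $\lambda$ with $P_\lambda$ nonempty, we will show that
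\begin{equation}\label{goal} 2\lambda\ge2k+L\log|P_\lambda|-O(\epsilon dL). \end{equation}
The right side is at most $2dL$. Thus taking expectations and using \eqref{list} proves the lemma, and in proving \eqref{goal} we may assume $\lambda\le dL$.

\emph{Sums of shifts are spread out.} Choose $p=p(\epsilon)>0$ with binary entropy at most $\epsilon$. For $w$ uniform on $P_\lambda$, call coordinate $b$ balanced if both signs have probability at least $p$ given $w_{<b}$. On average at least $\log|P_\lambda|-\epsilon t$ coordinates are balanced. So with probability at least $\epsilon$ there are at least $\log|P_\lambda|-2\epsilon t$ of them, and we then call $w$ rich.

Take $d$ independent samples and reveal their coordinates in order. If all are rich, then at least $\log|P_\lambda|-3\epsilon t$ coordinates are balanced in $\epsilon d$ or more samples. At each such coordinate, given the past, the sum takes any prescribed value with probability $O_\epsilon(d^{-1/2})$. The law $\nu$ of $2w$ conditioned on richness therefore satisfies
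\[ \max\nu^{*d}\le\epsilon^{-d}\,2^{-L\log|P_\lambda|+O(\epsilon dL)}. \]
Let $\check\nu$ be the reflection of $\nu$. Convolution by $\nu*\check\nu$ is positive semidefinite, while $\|\phi_\lambda\|_2\le1$ and $\|\nu*\phi_\lambda\|_2\ge\epsilon/K_0$. Jensen's inequality gives
\[ \langle\phi_\lambda,(\nu*\check\nu)^{*d}*\phi_\lambda\rangle\ge(\epsilon/K_0)^{2d}=2^{-o(dL)}. \]
So there is a set $B$ with $\log|B|\ge L\log|P_\lambda|-O(\epsilon dL)$ and $\langle\phi_\lambda,\tau_b\phi_\lambda\rangle\ge2^{-o(dL)}$ for all $b\in B$.

\emph{Many shifts force a small sumset.} Split the support of $\phi_\lambda$ into the sets $T_i$ on which $2^{-i-1}<\mu\le2^{-i}$. After shrinking $B$ by a polynomial factor, one pair $i,l$ has $|T_i\cap(T_l+b)|\ge2^{(i+l)/2-o(dL)}$ for all $b\in B$. As $|T_i|\le2^{i+1}$, this forces $|i-l|=o(dL)$. Then $T=T_i\cup T_l$ satisfies
\[ |T|\le2^\lambda,\qquad \min_T\mu\ge2^{-o(dL)}/|T|,\qquad |T\cap(T+b)|\ge2^{-o(dL)}|T|\quad(b\in B). \]
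By Cauchy--Schwarz, the theorem quoted above applies with $\beta=2^{-o(dL)}$ and $Q=2^{dL}$. Letting $\gamma\to0$ slowly gives $K=2^{o(dL)}$. The set $T'=T\cap(S+G)$ has $\mu(T')\ge2^{-o(dL)}$, and $T''=\{z+2z':z,z'\in T'\}$ has
\[ |T''|\le|S|^2|G+G+G|\le2^{2\lambda+o(dL)}/|B|. \]
On the other hand, some good $V$ has $P_u(Vu\in T')\ge2^{-o(dL)}$. For this $V$, the vector $V(u+2\tilde u)$ lies in $T''$ with probability at least $2^{-o(dL)}$. Cauchy--Schwarz gives $|T''|\ge2^{2k-3\epsilon dL}$, and the two bounds prove \eqref{goal}.
\end{proof}

We now grow the rows and columns together, following the idea of the cavity scheme in \cite{ass}.

\begin{theorem}[Residual Entropy]\label{resid}
If $k\le\frac14d\log d$, then $F(d,d,k)=o(d^2\log d)$.
\end{theorem}
\begin{proof}
We have $F(t,t,k)-F(t,t,k-1)=H(x|W)$. This is nondecreasing in $k$ by data processing, and at most $2H(v|W)$ by symmetry. Fix $\epsilon>0$ and let $J=\epsilon^{-3}$. Put $k_t=k_0+t\lfloor(\frac12-\epsilon)L\rfloor$, where $k_0$ is a uniform integer in $[1,\epsilon^2dL]$. For $\epsilon d\le t<d$ we have $k_t\le tL/2$. With $v,W$ referring to the sizes $(t,t,k_t)$, equation \eqref{chain} and transposition give
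\[ F(t+1,t+1,k_t)-F(t,t,k_{t-1})\le L\,H(v|W)+2k_t-g(t,t,k_t)-g(t,t+1,k_t). \]
Suppose $j(t,t,k_t)$ and $j(t,t+1,k_t)$ are at most $J$. By transposition, a new column of $W$ lowers $H(v|W)$ by at most $J$. Two applications of Lemma \ref{row} then bound the right side by $O(\epsilon dL)$.

By \eqref{chain}, the sum of $j(s,t,k)$ over $k\le dL$ is $O(dL)$. So the supposition fails with probability $O(\epsilon)$ over $k_0$, and in that case the right side is still $O(dL)$. Sum over $t$, starting from $F=O(\epsilon d^2L)$ at $t=\lceil\epsilon d\rceil$. We find a $k_0$ with $F(d,d,k_{d-1})=O(\epsilon d^2L)$. Reaching $dL/2$ takes $O(\epsilon dL)$ more columns, each adding at most $2d$. Since $F$ is nondecreasing in $k$ and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Exact Recovery}
\begin{proof}[Proof of Theorem \ref{main}, part 3]
Let $k=\lfloor(\frac14-\epsilon)d\log d\rfloor$ and $t=\lceil(1-\epsilon)d\rceil$, so that $k\le\frac14t\log t$. Call the last $d-t$ rows of $U$ \emph{fresh}. Choose $\eta$ small in terms of $\epsilon$, then $\delta$ small in terms of $\eta$, and put $h=\lfloor\eta d\rfloor$.

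\emph{Typical properties.} Whp the following hold.
\begin{enumerate}
\item[(a)] For every nonzero $\xi\in\{-2,\dots,2\}^k$ of weight at most $50\delta k$, over $1\%$ of the first $h$ entries of $V\xi$ are nonzero.
\item[(b)] For every nonzero $\xi\in\{0,\pm1\}^k$, over $1\%$ of the entries of $V\xi$ are nonzero, and so are over $1\%$ of the first $t$ entries of $U\xi$.
\item[(c)] For all but a $2^{-k/5}$ fraction of pairs $(u,\tilde u)$, no other vector in $\{0,\pm2\}^k$ has the same image under $V$ as $u+\tilde u$.
\item[(d)] Any two of the $2k$ signed columns of $V$ differ in at least $h/4$ of the first $h$ entries.
\end{enumerate}
Property (d) is a Chernoff bound. For the others, take $\xi$ of weight $s$ and a fixed set of $m\ge h$ rows. By Littlewood--Offord, $99\%$ of these rows annihilate $\xi$ with probability at most $2^{0.09m}(s+1)^{-0.49m}$. For $s\le\sqrt d$ this is at most $2^{-0.4m}$, against $2^{o(d)}$ vectors. For $\sqrt d<s\le50\delta k$ it is at most $d^{-m/5}$, against $2^{C\sqrt\delta k}$ vectors. For larger $s$ it is at most $d^{-0.48m}$, against $3^k\le d^{0.4t}$ vectors in (b) or competitors in (c). Union bounds give (a) and (b), and then Markov's inequality gives (c).

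\emph{Every competitor is close.} Let $\mathcal L$ be the set of $V'$ that occur in a factorization of the first $t$ rows of $W$. The conditional law of the factors is uniform, so by Theorem \ref{resid} and (b),
\[ \E\log|\mathcal L|\le F(t,d,k)\le F(t,t,k)+o(dk)=o(dk). \]
Choose $1\le r=o(k)$ such that whp $\log|\mathcal L|=o(dr)$. By Lemma \ref{count}, only $2^{O(dr)}$ differences of $d\times k$ sign matrices have $\kappa\ge2^{-O(r)}$. A difference $V-V''$ determines $V$ on its support. Hence whp every sign matrix $V''$ with $\kappa(V-V'')\ge2^{-O(r)}$ differs from $V$ in $o(dk)$ entries.

Fix $V'\in\mathcal L$. Consider any set of $u$ of density at least $2^{-r}$, with partners satisfying $Vu=V'u'$. By (b), (c) and Fano's inequality, Lemma \ref{rigid} applies. It gives a signed permutation $\sigma$ with $u'=\sigma u$ for $2^{k-O(r)}$ of these $u$. So $V'\sigma$ differs from $V$ in $o(dk)$ entries. By (d), any two such $\sigma$ agree on all but $o(k)$ coordinates.

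If such a set exists, fix one resulting $\sigma$, and call $u$ bad if it has a partner farther than $\delta k$ from $\sigma u$. If none exists, call $u$ bad if it has any partner. In both cases the bad vectors have density below $2^{-r}$. The fresh rows are independent of $(V,\mathcal L)$, so $\delta d$ of them are bad with probability at most $2^{d-\delta dr}$. Take a union over $\mathcal L$. Whp, every factorization $W=U'V'^T$ has a signed column permutation after which $V'$ differs from $V$ in $o(dk)$ entries, and all but $\delta d$ fresh rows of $U$ are within $\delta k$ of their rows in $U'$.

\emph{Every close competitor is trivial.} Call a row \emph{light} if its weight is at most $\delta k$. Let $B$ consist of at least $99\%$ of the first $h$ row indices and at most one other index. There are at most $2^h(d+1)$ such sets. Let $V^*$ be a sign matrix for which all rows of $V_B-V^*$ are light. Define $A$ to be the set of $u$ such that $V_Bu=V^*\tau u'$ for some $u'$ within $\delta k$ of $u$ and some signed permutation $\tau$ for which all rows of $V_B-V^*\tau$ are light. This set depends only on the class of $V^*$ under signed permutations.

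By (d), each such $\tau$ moves or negates at most $9\delta k$ coordinates. So by (a), Corollary \ref{perm} applies to $V_B,V^*,A$ with $s=10\delta k$. In particular, for a class other than that of $V_B$, the set $A$ is empty or has density in $(2^{-2R},2^{-R}]$, where $R=2^i/10$ for some $i\ge0$.

We claim that at most $2^{C(h+\delta^{1/4}d)R}$ classes have a given $R$. If $R\ge\sqrt\delta k$, this holds because there are only $2^{C\sqrt\delta kh}$ choices of $V^*$. Otherwise take $\sigma$ from Corollary \ref{perm}, and suppose it moves or negates $m$ coordinates. At least $m/2$ of the events $(\sigma u)_i\ne u_i$ are independent, each with probability at least $1/2$. Yet $\sigma u$ is within $10\delta k$ of $u$ with probability at least $2^{-O(R)}$. A Chernoff bound gives $m=O(\delta k+R)=O(\sqrt\delta k)$. So $V_B-V^*\sigma$ has row weights $O(\sqrt\delta k)$ and $\kappa\ge2^{-O(R)}$, and Lemma \ref{count} proves the claim.

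Given $V$ and a class, all but $\delta d$ fresh rows lie in $A$ with probability at most $2^{C\sqrt\delta d-(\epsilon-2\delta)dR}$. By the choice of $\eta$ and $\delta$, the sum over $B$, $R$ and the classes tends to zero.

Now take any factorization, aligned as above. All but $o(d)$ rows of $V-V'$ are light. Let $B_0$ index the light rows among the first $h$. We have shown that $V'_B$ is a signed permutation of $V_B$ for $B=B_0\cup\{b\}$, for every light row $b$. By (d), this signed permutation does not depend on $b$. After applying it, $V'=V$ on all light rows. Property (b) for $V$ gives $U'=U$, and property (b) for $U$ then gives $V'=V$.
\end{proof}

\section{Memory and Capacity Comparison}
Every multilinear binding is a linear function of the tensor product \cite{qiu}. The upper limit in Theorem \ref{main} therefore applies to all such bindings, whatever their dimension.

Under linear detection, \cite{qiu} finds the same memory-capacity ratio for the Hadamard and tensor representations. Lossless storage separates them. A single Hadamard product already fails to determine its factors. The second order tensor representation near its threshold can whp be written in $(\frac12+o(1))d^2\log d$ bits, and it determines $2dk-O(k\log k)$ bits of the codes. The ratio of these quantities can be made arbitrarily close to one. At every fixed higher order, the corresponding ratio stays bounded.

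\section{Conclusion}
The tensor product representation stores $\Theta(d^{n-1}\log d)$ random Rademacher tuples without loss, and at second order the threshold is $\frac14d\log_2d$. For $n\ge3$ we have not determined the constant, although part 1 of Theorem \ref{main} suggests $\frac{n-1}{2n}$. Our proofs establish uniqueness and do not supply an efficient decoder.

\end{document}
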